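# Non-Bayesian Social Learning with Imperfect Private Signal Structure Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classical model of non-Bayesian social learning, each agent applies Bayes' rule to a private signal and averages the result with its neighbors' beliefs. Liu, Yan, Cheng and Zhao asked which imperfect private signal structures make such a network learn the real state. We prove that no computable condition answers this question. From any instance of Post's correspondence problem we construct a finite, strongly connected network that learns almost surely if and only if the instance has a solution. Signals are independent, all likelihoods are positive and rational, and the conclusion holds for all positive initial beliefs. Every agent in the construction is "radical", so each would learn the real state alone. The proof turns the logarithms of almost discarded beliefs into the registers of a computer. A symmetry of the network makes its arithmetic asymptotically exact, although the noise never stops.

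## I. Introduction

People who are unsure of the facts combine what they see with what others believe. In the model of Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi [2], an agent makes one Bayesian update and then takes a weighted average with its neighbors. If the agents' statistical models are correct and jointly identify the real state, a strongly connected network learns it.

Liu, Yan, Cheng and Zhao [1] dropped the assumption that the models are correct. They asked for the conditions on the private signal structures under which the network still learns. They gave a sufficient condition, that all agents be *conservative*. They also observed that *radical* agents, who learn when isolated, can fail once they communicate.

One would expect the remaining task to be a search for a sharper inequality. For an isolated agent, and for networks that average log-beliefs, the answer is a comparison of Kullback–Leibler divergences. We show that for arithmetic averaging this search cannot succeed. The contributions are as follows.

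1. Successful learning is undecidable, even if every agent is radical and the real state is locally stable (Propositions 1 and 2).
2. Failure has no complete system of certificates. Every sound formal theory leaves unproved the failure of some network that does fail (Proposition 2).
3. We give a method for computing with noisy beliefs. It needs exact equalities between growth rates, which symmetry supplies, and only rough estimates of the rates themselves.

## II. Related Literature

For correct models, learning under arithmetic averaging was proved in [2]. Its speed was bounded in [3], and Kayaalp et al. [4] identified it with a Lyapunov exponent for the diffusion form of the rule. For incorrect models, an isolated Bayesian concentrates on the best-fitting states [5]. Networks that average log-beliefs concentrate on the states with the best aggregate fit [6], [7].

Proposition 4 of [1] asserts that a network of radical agents never learns. Proposition 1(a) below shows that this is false in general. The argument in [1] finds a negative expected increment near the truth, which does not preclude almost sure convergence.

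Hązła et al. [8] proved that fully Bayesian agents in a network face PSPACE-hard computations. Here each agent's computation is elementary, and the difficulty lies in predicting the outcome.

The closest undecidability results concern other dynamics. Gamarnik [9] treated constrained random walks, and Gamarnik and Katz [10] treated the Skorokhod problem from a given initial point. Andrade, Frongillo and Piliouras [11] proved that deterministic replicator dynamics are Turing complete. Recent work covers basin probabilities of replicator dynamics [12] and stationarity of Hawkes processes [13]. Such constructions do not transfer by approximation. Our networks follow a prescribed vector field only up to a fixed error, and noise can carry their beliefs anywhere.

Three ingredients are borrowed. Encoding Post's problem [14] by matrices goes back to Paterson [15], and squaring a difference to obtain a sign test is standard for probabilistic automata. The clock is an attracting heteroclinic cycle of May–Leonard type [16]. Coordinates that serve as registers under a cyclic clock appear in [10].

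## III. Model, Assumptions and Main Question

### A. Signal Structures

There are finitely many agents and a finite set $\Theta$ of states, with real state $r$. At each time, agent $i$ observes a signal $\omega_{i,t}$ from a finite set. Its law $g_i$ is the *world signal structure*. Signals are independent across agents and times.

The agent believes that the law would be $\ell_i^k$ in state $k$. The family $(\ell_i^k)_{k\in\Theta}$ is its *private signal structure*. We allow $\ell_i^r\ne g_i$.

### B. Learning Rule and Successful Learning

Given a stochastic matrix $(a_{ij})$, beliefs evolve by

$$
\mu_{i,t+1}(k)=a_{ii}\frac{\ell_i^k(\omega_{i,t+1})\mu_{i,t}(k)}{\sum_m\ell_i^m(\omega_{i,t+1})\mu_{i,t}(m)}+\sum_{j\ne i}a_{ij}\mu_{j,t}(k). \tag{1}
$$

The network *learns* if $\mu_{i,t}(r)\to1$ for every $i$. We write $\mathbf 1_k$ for the belief concentrated on $k$.

**Assumption 1.** The network is strongly connected and every $a_{ii}$ is positive.

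**Assumption 2.** All signal probabilities, likelihoods and initial beliefs are positive. The $a_{ij}$, $g_i$ and $\ell_i^k$ are rational.

### C. Main Question

**Question 1.** Can one tell from the weights and signal structures whether the network learns almost surely?

## IV. Individual Learning

The following classification is from [1].

**Definition 1.** Agent $i$ is *positive* if $\mathbb E_{g_i}\log(\ell_i^k/\ell_i^r)<0$ for all $k\ne r$. A positive agent is *conservative* if $\mathbb E_{g_i}(\ell_i^k/\ell_i^r)<1$ for all $k\ne r$. It is *radical* if this expectation exceeds $1$ for some $k$.

The log-odds of an isolated agent are random walks. Hence it learns almost surely exactly when it is positive. This is decidable, since clearing denominators and exponentiating reduces it to comparing rational numbers.

## V. Social Learning

### A. Social Learning of Radical Agents

An instance of Post's correspondence problem consists of a finite alphabet $\Sigma_0$ and two homomorphisms $\Sigma_0^*\to\{1,2\}^*$. A *solution* is a nonempty word whose two images agree. No algorithm decides whether a solution exists [14].

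**Proposition 1.** *An algorithm converts each instance into a network of radical agents, satisfying Assumptions 1 and 2, with the following properties.*

*(a) If the instance has a solution, the network learns almost surely from all positive initial beliefs.*

*(b) If it has none, then from all positive initial beliefs there is a positive probability that $\mu_{i,t}(r)\to0$ exponentially fast for every $i$. For suitable initial beliefs this probability is arbitrarily close to $1$.*

*(c) In both cases, the probability of learning tends to $1$ as the initial beliefs tend to $\mathbf 1_r$.*

*Proof:* See appendix.

**Proposition 2.** *No algorithm decides whether a network of radical agents with uniform initial beliefs learns almost surely. If an effectively axiomatized theory proves only true statements of the form "this network does not learn almost surely", then it fails to prove some true statement of that form.*

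*Proof:* See appendix.

The rest of this section describes the construction.

### B. A Program with Random Input

Read the two images of a word as base-three integers $\alpha,\alpha'$. Appending a letter changes

$$(1,\alpha,\alpha',\alpha^2,\alpha\alpha',\alpha'^2)$$

by an integer linear map. For $a\in\Sigma_0$, let $P_a$ act on $(X_0,\dots,X_6)$ as follows. It applies this map to the last six coordinates. It then overwrites $X_0$ with the linear form representing $2(\alpha-\alpha')^2-1$.

Add a reset letter $\#$, with $P_\#X=X_0\cdot(1,1,0,0,0,0,0)$, and put $\Sigma=\Sigma_0\cup\{\#\}$. For $j\ge0$ and $a_1,\dots,a_j\in\Sigma_0$,

$$
(P_{a_j}\cdots P_{a_1}P_\#X)_0=fX_0, \tag{2}
$$

where $f=-1$ if $a_1\cdots a_j$ is a solution and $f\ge1$ otherwise.

The program has seven *main registers* $X_0,\dots,X_6$. Each has $N_0$ *copies*, where $N_0$ bounds the absolute values of all matrix entries. *Reading* register $R$ under letter $a$ adds $n_a(R,R')\in\{-1,0,1\}$ times its content to each other register $R'$, and empties $R$.

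A main register is added to each of its copies. Copy number $p$ of $X_j$ is added to $X_i$ with coefficient $\operatorname{sgn}(P_a)_{ij}$ if $p\le|(P_a)_{ij}|$. All other coefficients are zero. Thus reading the main registers and then the copies applies $P_a$.

A *round* draws a letter, performs these reads, and tests the sign of $X_0$.

### C. States and Their Drives

Let $\Theta=\{0,r\}\cup K$, where $0$ is a reference state. The set $K$ consists of three kinds of states.

- A cyclically ordered set $\mathcal C$ of *controls*: a drawing control $q_0$, one control for each read in the above order, and a testing control $q_*$. A reading control *calls* its register, $q_*$ calls $X_0$, and $q_0$ calls nothing.
- A set $\mathcal D=\{d_a:a\in\Sigma\}$ of *letter states*.
- Two *register states* $R^+,R^-$, called twins, for each register $R$.

One agent, the *hub*, has belief $x$. Put $z_k=x_k/x_0$ and $y_k=\log z_k$. The *depth* of $k$ is $-y_k$. The *content* of register $R$ is $[R]=y_{R^+}-y_{R^-}$.

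For a small $\kappa>0$, define

$$
\mathrm{OR}(S)=\frac{\sum_{j\in S}z_j}{\kappa+\sum_{j\in S}z_j},\qquad
\mathrm{AND}(J)=\sum_{S\subseteq J}(-1)^{|S|+1}\mathrm{OR}(S). \tag{3}
$$

Expanding the product shows that $\mathrm{AND}(J)=\int_0^\infty e^{-t}\prod_{j\in J}(1-e^{-tz_j/\kappa})\,dt$, so it lies in $[0,1]$.

Let $\mathcal J$ consist of all triples containing a control, a letter state and a register state. A *gate* is a pair $(J,m)$, where $J\in\mathcal J$ and $m$ is either $r$ or a register state outside $J$. Its sign $\operatorname{sg}(J,m)$ is $+1$ in the following cases and $-1$ otherwise:

- $J=\{q,d_a,R^\sigma\}$, $q$ reads $R$, and $m=R^{-\sigma}$;
- $J=\{q,d_a,R^\sigma\}$, $q$ reads $R$, and $m=(R')^{\sigma'}$ with $\sigma\sigma'n_a(R,R')=1$;
- $J=\{q_*,d_a,X_0^-\}$ and $m=r$.

Set $B=2+2|\mathcal J|$ and $\Lambda=100B$. Let $\mathcal C_m$ be the controls that do not call the register of $m$, and let $\operatorname{pre}(q)$ be the predecessor of $q$. The *drives* of controls, letter states, register states and $r$ are

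$$
\begin{aligned}
\beta_q&=1-\Lambda\,\mathrm{OR}(\mathcal C\setminus\{q,\operatorname{pre}(q)\}),\\
\beta_d&=1-2\,\mathrm{OR}(\{q_0\}\cup(\mathcal D\setminus\{d\}))+2\,\mathrm{OR}(\{q_0\}),\\
\beta_m&=1-B\,\mathrm{OR}(\mathcal C_m)+2\textstyle\sum_{J\not\ni m}\operatorname{sg}(J,m)\,\mathrm{AND}(J),\\
\beta_r&=1-2\,\mathrm{OR}(\mathcal C)+2\textstyle\sum_J\operatorname{sg}(J,r)\,\mathrm{AND}(J).
\end{aligned}\tag{4}
$$

A deep state will move at a speed roughly proportional to its drive. The controls then take turns, for geometrically growing times. When $R$ is read, its twins arrive at the surface with a delay proportional to $|[R]|$. During that delay the other contents change, which implements addition. The real state sinks unless a test finds $X_0$ negative.

### D. The Network

Expand (4) by (3), keeping the terms with $S=\emptyset$ and combining no terms. Let $\Xi$ be the sum of the absolute values of all coefficients of ORs. Fix an integer $H$ with $H^2\ge4(2+\Xi)$.

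The small parameters $\kappa,\chi,\rho,\upsilon,\eta,1/n,\epsilon,\delta$ are chosen in that order. We take $\log\kappa,\log\upsilon,n,1/\delta$ to be integers and the others rational.

The network consists of the hub and a set $\mathcal M$ of *modules*. A module gives each state a label $(u_k,w_k)$. The default labels are $(1,0)$ for $0$, $(e\upsilon,0)$ for $r$, and $(\upsilon,0)$ for $k\in K$. The modules, and their departures from the default, are as follows.

- There is one for each term $\xi\,\mathrm{OR}(S)$ in each drive $\beta_m$. Members of $S$ have label $(1/\kappa,\chi)$. The target has $w_m=-\xi/\chi$ if $m\in K$, and $w_r=-\rho\xi/\chi$ if $m=r$.
- There is one *limiting module* for each $k\in K$, in which $k$ has label $(1,H)$.
- There is one last module, with $w_r=\rho$ and $w_k=2/\rho$ for all $k\in K$.

Put $b_0=0$, $b_r=\rho$ and $b_k=1$ for $k\in K$.

A *chain* for $v\in\mathbb Q^\Theta$ is a row of $n$ agents, each giving weight $1/2$ to itself and $1/2$ to its predecessor. Their signals are $s_0$, $s_*$ and $s_j$ for $j\ne r$. The likelihoods are

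$$
\ell^k(s_0)=\frac{1+v_k/n}{3},\qquad
\ell^k(s_j)=\frac1{3|\Theta|}\times\begin{cases}4^{-1/\delta},&k=j,\\1,&k\ne j,\end{cases}
$$

and $s_*$ takes the remaining mass. Each signal other than $s_0$ has true probability $\delta$.

A module contains three chains. The first two, for $\log u\pm\eta w$, are fed by the hub. The third is for

$$-\log u+\eta^2\left(b/|\mathcal M|-w^2/2\right),$$

with all operations coordinatewise. Its first agent gives weight $1/4$ to the end of each of the other two chains. Its last agent is the module's output.

The hub gives weight $1-\epsilon$ to itself and $\epsilon/|\mathcal M|$ to each output. Its signals are $s_0$ and $s_j^\pm$ for $j\ne0$, with

$$
\ell^k(s_0)=\frac12,\qquad \ell^k(s_j^\pm)=\frac{1\pm\frac15\mathbf 1\{k=j\}}{4(|\Theta|-1)}.
$$

Each $s_j^\pm$ has true probability $\delta$, except that $s_r^+$ has probability $4\delta/3$.

## VI. Consideration in Actual Social Practices

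The constructed networks are large, directed and carefully tuned, and their number of states depends on the instance. The result therefore concerns general theories of learning. It makes no claim about a typical society.

It does show that checking every member is not enough. Neither is checking that a correct consensus is stable. A changing coalition of false states can exclude the truth forever, although each agent's own evidence favors the truth over each of them. Any decidable sufficient condition, including the conservativeness condition of [1], must miss some networks that learn.

## VII. Conclusion

Under arithmetic averaging with imperfect signal structures, successful learning has no computable characterization. This holds even among agents who would all learn alone. We have not determined whether undecidability persists for a fixed number of states or for undirected networks.

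## Appendix: Proofs

We first estimate the dynamics and the effect of unusual signals. We then analyze the clock and prove that the arithmetic is asymptotically exact. The propositions are proved last.

A *configuration* is the collection of all beliefs. A step is *usual* if every agent observes $s_0$, and is a *fault* otherwise. Let $\tau$ be the first time at which $x_r\ge1/|\Theta|$.

An auxiliary small parameter $\zeta$ is chosen after $\epsilon$ and before $\delta$. In an estimate such as $O(\epsilon)$, the implied constant depends only on earlier parameters. Other constants $c,C>0$ may depend on the parameters through $\epsilon$, but not on $\zeta$ or $\delta$. Constants in probability bounds, and thresholds for large times, may depend on everything.

Each parameter must satisfy finitely many inequalities. Their constants are bounds on explicit functions and derivatives over compact sets, Perron data of explicit matrices, or moments of an explicit random walk. All choices can therefore be made by an algorithm.

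### A. The Selection Field

Define

$$
F_k(x)=b_k-\sum_{\text{modules}}w_k\bar w(x),\qquad
\bar w(x)=\frac{\sum_ju_jw_jx_j}{\sum_ju_jx_j}.
$$

Note that $F_0=0$.

**Lemma 1.** *(a) Where all $z_j\le2$,*

$$F_k=\beta_k-H^2\frac{z_k}{1+z_k}+o(1)\quad(k\in K),\qquad F_r=\rho(\beta_r+o(1)).$$

*The errors and their first derivatives in $y$ can be made arbitrarily small.*

*(b) If $x_r\le1/|\Theta|$, $k\in K$ and $z_k\ge\frac12\max(1,\max_{j\in K}z_j)$, then $F_k\le-1$.*

*(c) At $\mathbf 1_k$ with $k\ne r$, we have $F_j>F_k$ for all $j\ne k$. At $\mathbf 1_r$, we have $F_j<F_r$ for all $j\ne r$.*

*Proof.* (a) As $\upsilon\to0$, the three kinds of module have $\bar w\to\chi\,\mathrm{OR}(S)$, $Hz_k/(1+z_k)$ and $0$, respectively, with derivatives. The only unwanted limiting terms are $-\chi^2\mathrm{OR}(S)$ for members of $S$. These never affect $r$.

(b) The hypothesis gives $z_j\le2z_k$ for every $j\in\Theta$. Thus the limiting module of $k$ contributes at most $-H^2/4$. In a term module, $-w_kw_j\le|\xi|$ for all $j$. The other modules contribute nonpositively. Hence $F_k\le1+\Xi-H^2/4\le-1$.

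(c) At $\mathbf 1_0$ we have $F=b$. At $\mathbf 1_k$ with $k\in K$,

$$F_j-F_k=b_j-b_k+\sum w_k(w_k-w_j)\ge H^2-1-\Xi>0.$$

At $\mathbf 1_r$ we have $F_r=\rho-O(\rho^2)$ and $F_k=-1+O(\rho)$ for $k\in K$. ∎

Call $k\in K$ *up* if $z_*\le z_k\le1$, where $z_*=1/(4H^2)$. Call it *off* if $z_k\le\kappa^2$. We use the following consequences of (3).

- Up to $O(\kappa)$, also in its $y$-derivatives, $\mathrm{OR}(S)$ equals $1$ if a member is up and $0$ if all members are off.
- If a member of $J$ is off, then $\mathrm{AND}(J)=O(\kappa)$.
- If $q,d$ are up, then $\mathrm{AND}(\{q,d,j\})=\mathrm{OR}(\{j\})+O(\kappa)$.

When quoting the value of a drive, we suppress these errors, which total less than $0.01$.

### B. Auxiliary Lemmas for One Step

Let $|i|$ be the distance from the hub to agent $i$ in the direction of information flow. Put

$$\phi_{i,k}=\mu_i(k)/x_k,\qquad \Pi=\log\max_{i,k}4^{-|i|}\phi_{i,k}\ge0.$$

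Call the configuration *tame* if $\Pi=0$. Let $\Gamma_{i,k}=\ell_i^k(\omega_i)/\sum_j\ell_i^j(\omega_i)\mu_i(j)$ be the Bayes multiplier. Rule (1) becomes

$$
\frac{x_k'}{x_k}=(1-\epsilon)\Gamma_{\mathrm{hub},k}+\epsilon\bar\phi_k,\qquad
\phi_{i,k}'=\frac{x_k}{2x_k'}\left(\Gamma_{i,k}\phi_{i,k}+\phi_{i^-,k}\right). \tag{5}
$$

Here $\bar\phi_k$ averages over module outputs, and $\phi_{i^-,k}$ averages over the predecessors of $i$. These equations define $\phi_{i,k}$ and the growth factor of $k$ even when $x_k=0$.

Always $x_k'\ge\frac45(1-\epsilon)x_k$. If all chain agents observe $s_0$, then $\phi'_{i,k}\le\frac23(\phi_{i,k}+\phi_{i^-,k})$. Consequently

$$\Pi'\le(\Pi-\log\tfrac65)^+. \tag{6}$$

Let $\psi$ collect the variables $(\mu_i,\phi_i)$ of the chain agents, and put $h=\epsilon\eta^2/|\mathcal M|$.

**Lemma 2.** *There are a smooth function $\psi^*(x)$, with positive $\phi$-coordinates, and a norm with the following properties. Call a tame configuration settled if $E=\psi-\psi^*(x)$ has norm at most $\epsilon^{3/4}$.*

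*(a) Usual steps preserve settledness, and settle any tame configuration in $O(\log(1/\epsilon))$ steps.*

*(b) A usual step from a settled configuration changes $y_k$ by $h(F_k\pm\rho/100)$.*

*(c) Suppose that in two settled configurations the members of $I\subseteq K$ are up, and $z_j\le\iota\le\kappa^2$ outside $I\cup\{0\}$. Writing $\Delta$ for their difference, put*

$$\mathfrak d=\max_{k\in I}|\Delta y_k|+\sqrt\epsilon\,\|\Delta E\|.$$

*A usual step gives $\mathfrak d'\le(1-c)\mathfrak d+C\iota$.*

*Proof.* Freeze $x$, and regard $\mu_i$ and $\phi_i$ as separate variables. On the tame region, the usual update $\Psi(x,\cdot)$ is triangular, with diagonal blocks of Lipschitz constant $1/2+O(1/n)$. It is therefore a $3/4$-contraction in a weighted norm. Let $\psi^*(x)$ be its fixed point. Unfreezing $x$ changes the update by $O(\epsilon)$ in $C^1$, which proves (a).

At the fixed point, a chain agent with input $p$ has belief

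$$\mu(k)=\frac{p_k}{2-\Gamma_k}=p_k\left(1+\frac{v_k-\langle v,p\rangle}{n}+O(n^{-2})\right).$$

A chain is thus an Euler approximation to the tilt $p_k\mapsto p_ke^{v_k}/\sum_jp_je^{v_j}$. Its multipliers have error $O(1/n)$ in $C^1$.

Put $p_k\propto u_kx_k$ and $Z_\pm=\sum_jp_je^{\pm\eta w_j}$. The average of a module's first two tilts is proportional to

$$p_k\cosh\left(\eta w_k-\tfrac12\log(Z_+/Z_-)\right)
=p_k\exp\left(\tfrac12\eta^2(w_k-\bar w)^2+O(\eta^3)\right).$$

Applying the third tilt and averaging over modules gives, in $C^1$ on the closed simplex,

$$\bar\phi_k^*-\bar\phi_0^*=\eta^2F_k/|\mathcal M|+O(\eta^3)+O(1/n). \tag{7}$$

Together with (5), this proves (b).

For (c), Lemma 1(a) shows that the Jacobian of $(F_k)_{k\in I}$ in $(y_k)_{k\in I}$ has diagonal entries below $-1/6$. Its other entries are arbitrarily small. Therefore

$$|\Delta y_I'|_\infty\le(1-h/10)|\Delta y_I|_\infty+O(\epsilon)(\|\Delta E\|+\iota).$$

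The $x$-derivative of $\Psi(x,\psi^*(x)+E)-\psi^*(x)$ vanishes at $E=0$. Hence

$$\|\Delta E'\|\le\tfrac45\|\Delta E\|+O(\epsilon^{3/4})(|\Delta y_I|_\infty+\iota).$$

Add $\sqrt\epsilon$ times the second inequality to the first. ∎

**Lemma 3 (steering).** *From a tame configuration, let $y^\circ$ be a target at distance $D$ from $y$. Some sequence of at most $C(D+1)$ signal profiles leads to a settled configuration with $|y-y^\circ|_\infty\le1/2$.*

*Proof.* Let the hub observe $s_k^\pm$ and all others observe $s_0$. By (5) and (6), tameness persists, $y_k$ changes by $\log(1\pm1/5)+O(\epsilon)$, and the other coordinates change by $O(\epsilon)$. While some coordinate is more than $1/4$ from its target, such a step reduces the $\ell^1$ distance by at least $0.1$. Finish with Lemma 2(a), which moves $y$ by $O(\epsilon\log(1/\epsilon))$. ∎

**Lemma 4.** *Proposition 1(c) holds. Moreover, the probability of learning is bounded away from zero over all configurations with $x_r\ge1/|\Theta|$.*

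*Proof.* Suppose all beliefs are near $\mathbf 1_k$, and let $j\ne k$. A usual step multiplies $(\mu_i(j))_i$ by a matrix arbitrarily close, in entrywise ratio, to a primitive matrix $T^{j,k}$. This is the weight matrix with each $a_{ii}$ multiplied by $\ell_i^j(s_0)/\ell_i^k(s_0)$.

The positive vector $\phi^*_{\cdot,j}(\mathbf 1_k)$ is fixed by $T^{j,k}$ in every row but the hub's. There it is multiplied by $1+\epsilon(\bar\phi_j^*-1)$. Since $\bar\phi_k^*=1$, (7) and Lemma 1(c) give

$$\text{the Perron root of }T^{j,k}\text{ is }>1\text{ if }k\ne r,\text{ and }<1\text{ if }k=r. \tag{8}$$

Near $\mathbf 1_r$, a weighted norm of the false beliefs therefore contracts at usual steps. A fault multiplies it by at most $C$, because $\ell_i^j/\ell_i^r\le2$. For small $\delta$, its logarithm is dominated by a random walk with negative drift. This proves Proposition 1(c).

If $x_r\ge1/|\Theta|$, repeat the hub signal $s_r^+$ with all other signals usual. This preserves the inequality and contracts $\max_i4^{-|i|}(1-\mu_i(r))$ by a fixed factor. A bounded number of steps reaches any prescribed neighborhood of $\mathbf 1_r$. ∎

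### C. The Effect of Faults

From now on, descriptions of trajectories apply until $\tau$.

A configuration is *ready* if it is settled and $z_k\le1$ for all $k\in K$. It is a *restart configuration* if, in addition, some control has $z_q\ge\kappa^3$. We may label the starting time by any $t_0\ge0$.

The chain signals $s_j$ have extreme likelihood ratios, so a fault can have a large effect. The next lemma bounds that effect independently of $\delta$.

**Lemma 5.** *For a suitable $c_0>0$, define $Q_{t_0}=0$ and*

$$Q_t=(Q_{t-1}-c_0)^++\mathbf 1\{\text{step }t\text{ is a fault}\}.$$

*From a restart configuration, all Bayes multipliers at a fault in step $t$ are at most $e^{CQ_t}$.*

*Proof.* They are at most $2e^V$, where $V=-\log\min_{i,k\ne r}(1-\mu_i(k))$. Let $V^{\rm h}$ be the same quantity for the hub alone. Both are initially bounded and increase by at most $C$ per step. Also,

$$1-\mu_{i,t}(k)\ge4^{-|i|}(1-x_{k,t-|i|}).$$

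It therefore suffices to prove $V^{\rm h}_t\le C(1+Q_t)$.

Consider an interval $[s,t]$ on which $V^{\rm h}$ exceeds a large constant. The hub stays near one false vertex $\mathbf 1_k$. After $C$ consecutive usual steps, all agents are near that vertex. By (8), every positive $x_j$ with $j\ne k$ then grows exponentially, up to a constant factor, until the next fault. At any step it loses at most a factor $2$. If the interval contains $N$ faults, it follows that

$$V_t^{\rm h}\le V_s^{\rm h}+C(1+N)-c(t-s).$$

Take $s$ to be the entry time into this region and $c_0=c/C$. The claim follows from $Q_t\ge N-c_0(t-s)$. ∎

Give a fault at time $t$ the *cost* $Q_t\ge1$. Put $L=L(t)=1+t^{1/20}$. Let $\mathcal E(t_0)$ be the event that

$$\operatorname{cost}(s,t]\le\zeta(t-s)+L(t)\qquad\text{for all }t_0\le s<t.$$

Call a set of times *thin* if it has at most $C(\zeta(t-s)+L(t))$ points in every interval $(s,t]$. Only finitely many such constants $C$ will occur. We choose $\zeta$ so small that all resulting terms $C\zeta$ are negligible beside $\rho h$ and the contraction rates.

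**Lemma 6.** *For small $\delta$, we have $\mathbb P(\mathcal E(0))\ge1/2$ and $\mathbb P(\mathcal E(t_0))=1-O(1/t_0)$. On $\mathcal E(t_0)$, starting from a restart configuration:*

*(a) $\Pi=O(L)$, and the total movement of $y$ at the times of a thin set in $(s,t]$ is at most $C(\zeta(t-s)+L)$.*

*(b) Outside a thin set, the configuration is ready and the next step is usual. Always $\max_{k\in K}y_k\le CL$.*

*Proof.* The excursions of $Q$ from zero are independent and identically distributed, counting an idle step as an excursion. Their lengths have exponential tails, uniformly for small $\delta$. An excursion costs at most its squared length, and its mean cost tends to zero with $\delta$.

A random walk with negative drift and increments having all moments has a supremum with all moments [17]. Apply this to the excursion costs minus $\zeta$, and take a union bound over the first excursion of the interval. The probability that $\mathcal E(t_0)$ fails with right endpoint $t$ is $O(t^{-2})$, uniformly for small $\delta$. Any fixed initial interval is fault-free with probability tending to one as $\delta\to0$. This gives both probability bounds.

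We next use a *restoring principle*. Suppose $U_{t+1}\le\max(U_t-c,0)$ outside a thin set, and the total increase of $U$ on that set obeys the bound in (a). During $T$ consecutive steps with $U>0$, it changes by at most

$$-cT+C(\zeta T+L).$$

Thus $U$ reaches $(-\infty,0]$ within $C(U_{\rm start}^++L)$ steps and afterwards stays below $CL$. Summing the changes of $U^+$ shows that $\{U>0\}$ is then thin.

By (6) and Lemma 5, this applies to $\Pi$. To bound movement, put $Z_k=\max_i4^{-|i|}\mu_i(k)$. In one step, $\log Z_k$ rises by at most $C(1+\text{cost})$, and $\log x_k$ falls by at most $C$. Moreover,

$$\log Z_k-\Pi\le\log x_k\le\log Z_k.$$

Hence the variation of $\log x_k$ during an excursion of $\Pi$ is at most $C(\text{length}+\text{cost})$. An excursion cut by an endpoint adds $O(L)$. Steps from tame configurations are bounded. This proves (a).

By Lemma 2(a), unsettled times are thin. By Lemma 1(b), the restoring principle applies to $U=\max_{k\in K}y_k$. This proves (b). ∎

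Lemmas 1, 2 and 6 give three rules of motion for $k\in K$. Each hypothesis on a drive need only hold outside a thin set.

- **(R1)** If $\beta_k\ge0.9$, then $z_k$ reaches $z_*$ within $C(\text{depth}^++L)$ steps. Afterwards $k$ has depth $O(L)$ and is up outside a thin set. This is the restoring principle for $\log(z_*/z_k)$.
- **(R2)** If $\beta_k\le-0.9$, then $y_k$ falls at rate at least $0.8h$, up to an additive $O(L)$.
- **(R3)** While $k$ is off and has constant drive $\beta$, it moves at rate $h(\beta\pm0.05)$, up to an additive $O(L)$.

Rules (R2) and (R3) hold for $r$ with $\rho h$ in place of $h$, whether or not $r$ is off.

### D. The Clock and the Contests

**Lemma 7.** *Start at time $t_0$ from a ready configuration with one control up and the others at depth at least $D_0L(t_0)$, where $D_0$ is large. On $\mathcal E(t_0)$, the controls reach $z_*$ in cyclic order, at times $t_0<t_1<\cdots$.*

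*During its reign $[t_j,t_{j+1}]$, a control is up outside a thin set. The other controls are off except for $O(L)$ steps at either end. Each reign is at least $0.9\Lambda$ times as long as the preceding one.*

*Proof.* Argue up to the first failure of this description. The reigning control has drive $1$ while its successor is off, so (R1) applies. Every control other than these two then has drive $1-\Lambda$. In particular, the predecessor is off after $O(L)$ steps.

The successor now has drive $1$, regardless of the reigning control. It rises according to (R3), and passes from off to $z_*$ in $O(L)$ steps. The remaining controls can gain only $O(L)$ during this handover. That is less than their depth, since they have been falling throughout the reign and even the first reign lasts at least $cD_0L(t_0)$. So the description cannot fail.

The successor fell at rate about $(\Lambda-1)h$ during the preceding reign, and rises at rate about $h$. This gives the ratio of lengths. The thin set of each new control is obtained directly from Lemma 6, so the constants do not grow with $j$. ∎

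Once time is large compared with the initial depths, the rules of motion also give

$$
\frac\Lambda2\le\frac{t_{j+1}}{t_j}\le2\Lambda,\qquad
-y_k(t_j)\le3Bht_j\ \ (k\in K\setminus\mathcal C),\qquad
-y_r(t_j)\le3B\rho ht_j. \tag{9}
$$

Call a round *late* if its starting time is large and (9) holds. From its starting time choose a power of two $M$ such that the round lies in $[cM,M]$. Put $W=\lceil M^{1/10}\rceil$, so that $L=o(W)$.

An uncalled register state has drive at most $-1$. It is deeper than $W$ after $O(W)$ steps, and deeper than $cM$ at the end of the reign. No register is called twice in succession. By (9) and $\Lambda=100B$, a letter or register state with drive at least $1$ comes up in the first tenth of a reign. In particular, all letter states come up during the reign of $q_0$.

A round contains two *contests*. The letter states compete after the reign of $q_0$. The twins $X_0^\pm$ compete during the reign of $q_*$, starting when one reaches $z=\kappa^3$. In both cases, outside a thin set, each rival has drive

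$$1-2\,\mathrm{OR}(\text{the other rivals}).$$

If all rivals are off, they all rise. By the restoring principle, the highest rival has depth $O(L)$, and has $z\ge\kappa^3$ outside a thin set.

A contest is *decided* when all other rivals have depth at least $W$. By (R1) and (R2), the winner then stays up outside a thin set and the losers keep falling. For letter states, this lasts until the next round.

**Lemma 8.** *In a late round, count a violation of $\mathcal E(t_0)$ or the occurrence of $\tau$ as a success. Conditionally on the past:*

*(a) With probability $1-O(1/M)$, both contests are decided within $M^{3/4}$ steps.*

*(b) Each prescribed letter wins with probability at least $p>0$, independent of the round.*

*Proof.* (a) Every interval of length $W$ in a contest contains a suitable time. This means that the configuration is ready, the control is up, and some rival has $z\ge\kappa^3$. In the second contest we also require the winning letter state to be up.

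At a suitable time, use Lemma 3 to put that rival up and all other rivals below depth $D_0$, keeping the control and letter up. This requires bounded displacement, so its probability is bounded below.

Now restart the time count at zero. With probability at least $1/2$, the inequalities of the new event $\mathcal E(0)$ hold for $CW$ steps. While the losers remain off, (R1) keeps the winner up outside a thin set. Their levels are therefore at most

$$-D_0-ct+CL(t).$$

For large $D_0$ they do remain off, and they reach depth $W$. Each trial takes $O(W)$ steps. The strong Markov property, applied to $M^{1/2}$ trials, proves (a).

(b) Let $q_1$ succeed $q_0$. Call a time suitable if the configuration is ready and $q_0$ and all letter states are up. There is such a time in the first half of the drawing reign, when the other controls have depth at least $cM$.

Suppose that at a suitable time $q_1$ has depth in $[2D,4D]$. Restart with time label $D$. On the new event $\mathcal E(D)$, its depth lies in $[D,2D]$ throughout an interval of length at least $cD$. Unsuitable times are thin, so that interval contains a suitable time when $D$ is large. The failure probability is $O(1/D)$.

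Iterate over dyadic $D$ down to a large constant $D_1$. With probability at least $1/2$, we reach a suitable time when $q_1$ has depth in $[D_1,2D_1]$. Bounded steering now puts $q_1$ and $d_a$ up, and puts $q_0$ and the other letter states below depth $D_0$. Lemma 7 and the trial in (a) finish the proof. ∎

### E. Exact Arithmetic

The estimates so far have errors proportional to $M$. We now reduce the errors in register contents to $O(M^{3/4})$.

A *context* is a set of one of two forms:

- $q_0$ together with some letter states;
- a control $q\ne q_0$, one letter state, and some twins of the called register, with at most one twin if $q=q_*$.

A *stretch with context $I$* is an interval in which the members of $I$ are up outside a thin set, and all states outside $I\cup\{0\}$ have depth at least $W$. Let $\beta_m(I)$ be the Boolean value of the drive when exactly the members of $I$ are present.

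**Lemma 9.** *There are numbers $\lambda_M(I,m)$ and events $\mathcal G_M$ of probability $1-O(1/M)$ with the following property. On $\mathcal E(t_0)\cap\mathcal G_M$, for every stretch $[s,t]\subseteq[cM,M]$ with context $I$ and every register state $m\notin I$,*

$$y_m(t)-y_m(s)=\lambda_M(I,m)(t-s)+O(M^{3/4}).$$

*For large $M$, $|\lambda_M(I,m)/h-\beta_m(I)|\le0.1$.*

*Proof.* For each time $u$, start a reference process at time $u-W$. Give it $z_k=1/(2H)$ for $k\in I$, zero belief outside $I\cup\{0\}$, and $\psi=\psi^*(x)$. Drive it with the actual signals. Let $G_u$ be the increment of $y_m$ in its step from $u$ to $u+1$, defined through (5).

The reference process starts from a restart configuration, and its fault costs are at most the original ones. Apply (R1) successively to its control, letter states and register states. All members of $I$ are up outside a thin set.

Suppose $[u-W,u+1]$ lies in the stretch. Compare the two processes in the maximum norm of the coordinates

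$$\log x_k\quad(k\in I\cup\{0\}),\qquad \log\phi_{i,k}\quad(\text{all }i,k).$$

Equations (5) use only positive sums, products and quotients. Each step is therefore $C$-Lipschitz in these coordinates, whatever the likelihoods. The omitted states have mass at most $Ce^{\Pi-W}$ at every agent. For large $M$, they add an error of at most $e^{-W/2}$ per step.

Outside a thin set, Lemma 2(c) applies to the two processes. At such times its distance is equivalent to the present one, up to the same additive error. Each exceptional step, including the change of norm, costs a factor $C$. The distance is bounded at the first nonexceptional time. At time $u$ it is consequently at most

$$e^{-cW+C(\zeta W+L)}+We^{CL-W/2}\le e^{-c'W}.$$

So the actual increment differs from $G_u$ by $O(e^{-c'W})$.

The sequence $(G_u)$ is stationary and $(W+1)$-dependent. It is bounded by $W$ times a constant depending on the network. Let $\lambda_M(I,m)$ be its mean. Split it into $W+2$ independent subsequences and apply Hoeffding's inequality. A given sum of at most $M$ consecutive terms deviates from its mean by more than $M^{3/4}$ with probability at most

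$$O(W)\exp(-cM^{1/2}/W^3).$$

A union bound over intervals, contexts and states defines $\mathcal G_M$. The first $W$ steps of the stretch contribute $O(W)$, by Lemma 6(a).

For the last assertion, run the process supported on $I\cup\{0\}$ for a time of order $M$. With positive probability, both the estimate just proved and (R3) apply to the accumulated increments of $y_m$. Comparing them gives the bound. ∎

**Lemma 10.** *Suppose a bijection $I\cup\{m\}\to I'\cup\{m'\}$ sends $m$ to $m'$. Suppose it preserves the kinds of states, being $q_0$, being twins, the calling relation, and the signs of gates lying entirely in these sets. Then $\lambda_M(I,m)=\lambda_M(I',m')$.*

*Proof.* Put $T=I\cup\{m\}$. The law of $G_u$ depends only on the module labels restricted to $T\cup\{0\}$. All modules have the same graph and weights. Signals indexed by members of $K$ have equal probabilities and may be permuted. It therefore suffices to match the multisets of restricted labels.

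For modules not arising from gates, the counts agree directly from (4). Indeed, $T$ contains one control, and every control other than $q_0$ calls exactly one register.

A gate $(J,k)$ gives eight modules, indexed by $S\subseteq J$. If $k\notin T$, its sign does not appear in the restricted labels. If some $j\in J$ lies outside $T$, then $S\mapsto S\triangle\{j\}$ preserves $S\cap T$ and reverses the coefficient in (3). Thus the multiset depends on the sign only when $J\cup\{k\}\subseteq T$.

Finally, every possible gate is present. The number of gates with a prescribed intersection with $T$ is therefore preserved by the bijection. ∎

**Lemma 11.** *On $\mathcal E(t_0)\cap\mathcal G_M$, consider a late round whose contests are decided within $M^{3/4}$ steps. Suppose that initially the copies have content $O(M^{3/4})$ and $r$ has depth at least $cM$. Let $X$ be the initial vector of main contents and $a$ the winning letter.*

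*(a) At the start of the test, the main contents are*

$$\gamma_M^2P_aX+O(M^{3/4}),\qquad 1\le\gamma_M\le2.$$

*(b) If then $|[X_0]|\ge CM^{3/4}$, the higher twin wins the test.*

*(c) If $X_0^-$ wins, $\tau$ occurs in this reign.*

*(d) If $X_0^+$ wins, the test leaves $[X_0]\ge cM$ and changes other contents by $O(M^{3/4})$. Throughout the round, $y_r$ falls at rate at least $0.8\rho h$, up to $O(M^{3/4})$.*

*Proof.* By Subsection D, the round consists of boundedly many stretches and $O(M^{3/4})$ other steps. The latter change each content by $O(M^{3/4})$.

By Lemma 10, two absent twins have equal rates in any context without register states, and in any testing context. Their rates also agree in a context $\{q,d_a,R^+,R^-\}$, since one may exchange $R^+$ with $R^-$ and exchange the two absent twins.

It remains to examine $I=\{q,d_a,R^\sigma\}$, where $q$ reads $R$. By Lemma 10, only three rates occur over all such contexts. The twin $R^{-\sigma}$ has rate $\lambda^{\rm tw}$. Every other register state $m$ has rate $\lambda^+$ or $\lambda^-$, according to $\operatorname{sg}(I,m)$. The corresponding drives are $3$ and $1-B\pm2$. Hence

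$$\gamma_M=\frac{\lambda^+-\lambda^-}{\lambda^{\rm tw}}\in[1,2].$$

When $R$ is read, its twins rise at equal rates until one reaches depth $W$. That twin comes up in $O(W)$ steps. The other follows after

$$|[R]|/\lambda^{\rm tw}+O(M^{3/4})$$

steps. So each other content $[R']$ increases by $\gamma_Mn_a(R,R')[R]+O(M^{3/4})$. This includes the case $[R]=O(M^{3/4})$, when the order of arrival is immaterial. Both twins then stay up, so the reign ends with $[R]=O(L)$. The two layers of reads prove (a).

The test twins also rise at equal rates until the first arrival, which proves (b). If $X_0^+$ wins, its twin falls for most of the reign. The drive of $r$ is at most $-1$ in every context except $\{q_*,d_a,X_0^-\}$. This proves (d), and shows that $r$ stays deep in all the stretches used above.

If $X_0^-$ wins a reign starting at $t_j$, then (9) bounds the depth of $r$ at the decision by $8B\rho ht_j$. Its drive is then $1$, and at least $40Bt_j$ steps remain. Before $\tau$, ready configurations have $z_r\le1$. Thus (R3) forces $\tau$ to occur, proving (c). ∎

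The two initial hypotheses of Lemma 11 hold at the end of any such round that finishes before $\tau$, even if they failed at its start. The drawing reign sinks $r$, and the later reads empty every copy.

### F. Proof of Proposition 1

*The agents are radical.* For a chain agent and $k\ne r$,

$$\mathbb E_g\log(\ell^k/\ell^r)\le\log2+\delta\log4^{-1/\delta}<0.$$

Every chain also has a state with $v_k>v_r$. In the first two chains of a module take $k=0$. In the third take any state with $u_k=\upsilon$. For small $\delta$, this gives $\mathbb E_g(\ell^k/\ell^r)>1$.

For the hub and $k\ne r$,

$$\mathbb E_g\log(\ell^k/\ell^r)\le-\delta\left(\tfrac43\log\tfrac65+\log\tfrac45\right)<0,$$

while $\mathbb E_g(\ell^0/\ell^r)=1+\delta/36$. Assumptions 1 and 2 hold by construction, and part (c) is Lemma 4.

*Part (a).* Start from any positive configuration. Almost surely, either $\tau$ occurs or a restart configuration is reached. To see this, use Lemma 5 with a sufficiently large initial value of $Q$. By the strong law, the long-run cost per step is below $\zeta$. The counting arguments of Lemma 6, applied on $(0,t]$, show that non-ready times have upper density at most $C\zeta$. The same holds for times when every control has $z_q<\kappa^3$, since all controls rise when all are off.

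From a restart configuration, bounded steering produces the starting position of Lemma 7 with $t_0=0$. We claim that $\tau<\infty$ almost surely on the ensuing event $\mathcal E(0)$.

On $\mathcal E(0)\cap\{\tau=\infty\}$, the scales grow geometrically. By Borel–Cantelli and Lemmas 8(a) and 9, Lemma 11 applies to all sufficiently late rounds. Each of them is won by $X_0^+$ and ends with $[X_0]\ge cM$.

Let $a_1\cdots a_j$ be a solution. By Lemma 8(b) and the conditional Borel–Cantelli lemma, the block $\#a_1\cdots a_j$ is drawn infinitely often. Intermediate tests alter only $X_0$, up to the stated errors, and $P_a$ ignores $X_0$ for $a\ne\#$. By (2), the last test of the block begins with

$$[X_0]\le-c_jM+O(M^{3/4}),$$

where the constants may depend on the solution. For large $M$, Lemma 11(b) and (c) force $\tau$. This proves the claim.

By Lemmas 3, 4 and 6, the probability of learning is now bounded below by one positive constant over all positive configurations. By Lévy's zero–one law, the conditional probability of learning given the first $t$ steps converges to the indicator of learning. That indicator must therefore equal $1$ almost surely.

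*Part (b).* Suppose there is no solution. Choose a large time label $t_0$ and a ready configuration with $q_0$ up. Prescribe the other depths, each within $1$, as follows:

- $\Lambda ht_0$ for the other controls;
- $\rho ht_0$ for $r$;
- $ht_0$ for $X_0^+$ and $X_1^+$;
- $2ht_0$ for the remaining members of $K$.

Then (9) holds from the start. The copies have content $O(1)$, and the main contents are $ht_0(1,1,0,\dots,0)+O(1)$, as just after a reset. By (6) and Lemma 3, such a configuration is reached with positive probability from any positive initial beliefs.

Round $i$ has scale $M\ge2^it_0$. By Lemmas 6, 8 and 9, for any fixed $c_1>0$, the following hold until $\tau$ with probability tending to $1$ as $t_0\to\infty$:

- $\mathcal E(t_0)$ and all relevant events $\mathcal G_M$ occur;
- every contest is decided within $M^{3/4}$ steps;
- at round $i$, at most $c_1\log(2^it_0)$ rounds have passed since the last reset.

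The failure probabilities for the last assertion are $O((1-p)^{c_1\log(2^it_0)})$, and their sum tends to zero.

We show inductively that $X_0^+$ wins every test on this event. Suppose $j$ rounds have passed since the last reset. Consecutive scales have bounded ratio. Lemma 11 and (2), with $f\ge1$, therefore give

$$[X_0]\ge C^{-j-1}M-C^{j+1}M^{3/4}$$

at the start of the test. Since $j\le c_1\log M$, a small $c_1$ makes the right side at least $M^{7/8}$. Thus $X_0^+$ wins.

By Lemma 11(d), $\tau$ never occurs and $y_r(t)\le-ct$. Finally,

$$\mu_{i,t}(r)\le4^{|i|}e^{\Pi_t+y_r(t)},\qquad \Pi_t=O(t^{1/20}).$$

So every agent's belief in the real state decays exponentially. ∎

### G. Proof of Proposition 2

By Proposition 1, a decision algorithm for learning would decide Post's problem.

Suppose a theory as in the statement proved the failure of every failing network. Enumerating its proofs would enumerate the unsolvable instances. The solvable instances can be enumerated by trying all words. The two enumerations together would decide Post's problem, which is impossible. ∎

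## References

[1] S. Liu, Z. Yan, X. Cheng and L. Zhao, "Non-Bayesian social learning with imperfect private signal structure," arXiv:1904.02385, 2019.

[2] A. Jadbabaie, P. Molavi, A. Sandroni and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, vol. 76, 2012.

[3] A. Jadbabaie, P. Molavi and A. Tahbaz-Salehi, "Information heterogeneity and the speed of learning in social networks," working paper, 2013.

[4] M. Kayaalp, Y. İnan, E. Telatar and A. H. Sayed, "On the arithmetic and geometric fusion of beliefs for distributed inference," arXiv:2204.13741, 2022.

[5] R. H. Berk, "Limiting behavior of posterior distributions when the model is incorrect," *Ann. Math. Statist.*, vol. 37, 1966.

[6] A. Nedić, A. Olshevsky and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[7] P. Rodríguez Farrés and J. Cerquides, "Contagious misinterpretations: Social learning with shared interpretations," arXiv:2610.20381, 2026.

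[8] J. Hązła, A. Jadbabaie, E. Mossel and M. A. Rahimian, "Reasoning in Bayesian opinion exchange networks is PSPACE-hard," *Proc. COLT*, 2019.

[9] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, 2002.

[10] D. Gamarnik and D. Katz, "Stability of Skorokhod problem is undecidable," arXiv:1007.1694, 2010.

[11] G. P. Andrade, R. Frongillo and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871, 2022.

[12] D. Hirota, "When basin probabilities become noncomputable in replicator dynamics," arXiv:2612.02944, 2026.

[13] B. Baeumer and C. Kresin, "Undecidability of stationarity for signed ReLU Hawkes processes," arXiv:2612.04766, 2026.

[14] E. L. Post, "A variant of a recursively unsolvable problem," *Bull. Amer. Math. Soc.*, vol. 52, 1946.

[15] M. S. Paterson, "Unsolvability in 3×3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

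[16] R. M. May and W. J. Leonard, "Nonlinear aspects of competition between three species," *SIAM J. Appl. Math.*, vol. 29, 1975.

[17] J. Kiefer and J. Wolfowitz, "On the characteristics of the general queueing process, with applications to random walk," *Ann. Math. Statist.*, vol. 27, 1956.
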